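# The complexity of speedrunning with random events and slightly larger health bars

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedrunner trades health and ammunition for time. Lafond (FUN 2018) gave an FPTAS for planning such trades with one health bar along a linear, deterministic stage, and suggested branching stages and random number generators for future study. We allow both branching and random events. A stage then becomes a Markov decision process with $d$ bounded counters, in which all numbers are binary and runs can be exponentially long. With two resources, the best probability of beating a given time is EXPTIME-hard to compute and PSPACE-hard to approximate.

We show that, for every fixed $d$, a small bonus removes this hardness. In time polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$, we compute a randomized strategy that, with the capacities and the time limit multiplied by $1+\epsilon$, succeeds with probability at least the original optimum minus $\eta$. The result extends to expected costs and to counters that can be tested, reset or scaled down, if every test is relaxed by an $\epsilon$ fraction of the capacity. The running time is polylogarithmic in a bound $L$ on the expected number of moves, whereas rounding-based schemes are polynomial in the horizon. Unless P = NP, none of $\epsilon$, $\eta$ and $L$ can be dropped. In particular, deciding whether a risk-free strategy exists is coNP-hard with two resources, however large the bonus.

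**Keywords and phrases** Approximation algorithms, resource augmentation, video games, Markov decision processes, counter systems, energy games

## 1 Introduction

Much of the work on the complexity of video games asks whether a level can be completed, a question that is often NP-hard or PSPACE-hard [1, 23]. Speedrunners already know that their game can be completed, and want to do it quickly. Lafond [17] turned their techniques into optimization problems. One of them is *damage boosting*, in which the player accepts a hit to save time. If a stage is a fixed sequence of deterministic events and no life is lost, this is a generalization of knapsack, and it admits an FPTAS [17, Theorem 1].

The conclusion of [17] points to two things that this model omits: stages with several paths, and the random number generator. Together, they change the nature of the problem. A player who can go back may fight the same enemy many times, hoping for it to drop health. Each decision must then depend on the luck that the player has had so far, and a good run can be exponentially longer than the description of the stage.

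The resulting object is a Markov decision process (MDP) with bounded counters, a standard model for batteries, inventories and budgets. Solving it exactly is very hard. Reachability with one bounded counter is PSPACE-complete even without randomness [10]. With randomness, EXPTIME-hardness appears as soon as one tests an accumulated cost [12, 15], or merely writes the horizon in binary [2].

The positive results that we know of restrict the model or the length of the runs. For a single battery and no randomness, there are algorithms for maximizing the final charge [9], and for approximating the travel time under assumptions on charging [22]. Probability-one objectives are tractable for a single resource that is only consumed or completely refilled [4]. The termination probability of an MDP with one unbounded counter can be approximated in exponential time [5], and certain one-dimensional stochastic dynamic programs with an explicit horizon admit an FPTAS [13]. Closest to our work, McMahan and Zhu [21] and McMahan [20] obtain optimal value in MDPs with constantly many budget constraints, each violated by a small amount. They round the counters to a precision of about $\epsilon/L$ for a horizon $L$. This takes time polynomial in $L$, which is exponential in our input size.

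In this paper, we reduce the dependence on $L$ to a polylogarithmic one. Consider a stage with $d$ counters, and relax every test on a counter by an $\epsilon$ fraction of its capacity. We compute a strategy for the relaxed stage whose expected cost exceeds by at most $\eta$ that of any unrelaxed strategy making at most $L$ moves on average. For fixed $d$, this takes time polynomial in the input size, $1/\epsilon$, $\log L$ and $\log(1/\eta)$ (Theorem 1). The stage graph is arbitrary, and a counter can be changed by any nondecreasing 1-Lipschitz function. For the probability of beating a record, the relaxation amounts to multiplying the capacities and the time limit by $1+\epsilon$, and for most scalings of an instance it is not needed at all. We also show that the theorem becomes false with $\epsilon=0$, with $\eta=0$ or with $L=\infty$, unless P = NP.

The algorithm solves a single linear program. The exact program for an MDP has a flow conservation constraint for every location and every counter vector. We only ask that, at each location, the incoming and outgoing counter vectors have the same *moments*, up to a degree of roughly $\epsilon^{-2}\log L$. Random rounding shows that any strategy gives a solution supported on a small grid. Conversely, blurring a solution with a polynomial bump makes it almost conserved at every point, so that a player can follow it.

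The ingredients have a long history. Moment constraints on occupation measures are used in control [14, 19], and are dual to approximate linear programming [8]. Our rounding is the dithering of signal processing [11], and our bump is Landau's kernel [18]. Perturbing a control problem in order to smooth it is an idea of Krylov [16], and it is well known in statistics that measures with equal moments become close when blurred (see e.g. [24]). Our contribution is to derive from these tools a worst-case guarantee over exponentially long runs.

Section 2 describes the mechanics informally. Section 3 defines the problem and presents the algorithm and its consequences. Section 4 contains the hardness results.

## 2 Models, mechanics, and problems

As in [17], we describe a game by its events rather than by its physics, so that the results do not depend on a particular title. We also let the player *give up* at any moment for a penalty $P$. If costs are times, $P$ can be the time needed to restart and follow a known safe route. If all other costs are zero and $P=1$, the expected cost is the probability of giving up.

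### Random events and loops

A stage is a graph of locations. At each location the player selects a move, such as jumping through an enemy or shooting it, and the game draws the outcome at random. The draws are independent, so the player cannot predict or manipulate the generator.

Loops are the main difficulty. Suppose that the health bar holds $H$ points, and that a loop first costs $H/2$ points and then refunds $H/2+1$. By repeating it, a player can gain about half of the bar. A coarse rounding of the numbers cannot distinguish this loop from one that refunds $H/2-1$, which slowly kills the player. When the refund is random, its variance matters as well.

### Gauges

We call the counters *gauges*. They can represent health, ammunition, lives or the time left on a clock. Each move has a *guard*, which prescribes an interval for each gauge. An outcome may add a constant to a gauge, add it subject to a cap, reset the gauge, or remove a percentage of it.

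This is enough to express the *death abuse* of [17]. After a hit, one move requires positive health and continues the stage. Another requires nonpositive health, leads to the checkpoint, resets the health and removes a life.

### Leniency

Our strategies may play a move when each gauge misses its interval by at most an $\epsilon$ fraction of its capacity. The effects and probabilities of the moves are unchanged. For an ordinary health bar, this is the same as playing with a bar that is $1+\epsilon$ times larger. For death abuse, it also lets the player die while a sliver of health remains.

Throughout, $\|\cdot\|$ is the maximum norm, and distances refer to it. We write $t^+=\max(t,0)$, coordinatewise for vectors, and $\delta_a$ for the unit mass at a point $a$. All input numbers are rational and written in binary, and $n$ is the size of the input.

## 3 Damage boosting with random events

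An *update* is a function $\varphi:\mathbb Z\to\mathbb Z$ such that $\varphi(x+1)-\varphi(x)\in\{0,1\}$ for all $x$. It may be given in any form that can be evaluated in polynomial time. Examples are $x+c$, $\min(H,x+c)$, $\lfloor x/2\rfloor$ and the constants.

A *stage* with $d\ge1$ gauges has positive integer capacities $H_1,\dots,H_d$, a set $V$ of locations with a start $s$ and a goal $g\ne s$, an initial integer vector $x_0\in\prod_i[-H_i,H_i]$, a penalty $P\ge0$, and a set $M$ of moves. A *move* $m$ consists of:

- a location $v_m\ne g$ and a cost $c_m\ge0$;
- a guard $B_m\subseteq\prod_i[-H_i,H_i]$, which is a nonempty box with integer corners;
- a list of *outcomes*, whose probabilities sum to 1. An outcome $o$ has a probability $p_o$, a destination $v_o$, and for each gauge $i$ an update $\varphi_{o,i}$ with $|\varphi_{o,i}(0)|\le H_i$.

We write $\varphi_o(x)=(\varphi_{o,1}(x_1),\dots,\varphi_{o,d}(x_d))$.

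A run begins at $(s,x_0)$ and ends if it reaches $g$. At $(v,x)$ with $v\neq g$, the player makes a *decision*. One option is to give up, which costs $P$ and ends the run. The other is to play a move $m$ with $v_m=v$. The player then pays $c_m$, sees a random outcome $o$ of $m$, and continues from $(v_o,\varphi_o(x))$.

A *strategy* may use the whole history and private randomness. It is *strict* if it only plays a move $m$ when $x\in B_m$. It is *$\epsilon$-lenient* if it only plays $m$ when each $x_i$ is within $\epsilon H_i$ of the $i$-th interval of $B_m$. Its *cost* is the expected total payment, and its *length* is the expected number of moves played. We denote by $\mathrm{OPT}_L$ the infimum of the costs of the strict strategies of length at most $L$.

▶ **Theorem 1.** *Given a stage with $d$ gauges, an integer $L\ge1$ and $\epsilon,\eta\in(0,1)$, one can compute a number $c^*\le\mathrm{OPT}_L$ and a randomized $\epsilon$-lenient strategy of length at most $L$ and cost at most $c^*+\eta$. The algorithm is deterministic and takes time*
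$$(\ell/\epsilon)^{\mathcal O(d)}\,\mathrm{poly}(n),\qquad\text{where }\ \ell=\log_2\frac{2d(L+1)(P+1)}{\eta}.$$
*Each decision of the strategy takes expected time within the same bound.*

Since $\ell$ is polynomial in $n$, the time is polynomial in $n$ and $1/\epsilon$ for every fixed $d$.

For the proof, extend the updates to $\mathbb R$ by linear interpolation, and divide gauge $i$ by $H_i$. The guards now lie in $[-1,1]^d$, each update is nondecreasing and 1-Lipschitz, and $\|\varphi_o(x)\|\le1+\|x\|$. A strategy is $\epsilon$-lenient if it only plays $m$ within distance $\epsilon$ of $B_m$. We fix
$$\rho=\frac1{\lceil8/\epsilon\rceil},\qquad k=\frac{48}{\rho^2}\left\lceil\log_2\frac{24d(L+1)(P+1)}{\rho\eta}\right\rceil,\qquad\gamma=\frac{\rho}{k+1}.$$
Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $2k$ in each variable.

### Two rounding lemmas

The first lemma replaces an update by a translation. We evaluate the update at a nearby point $b$, and apply the resulting displacement to an approximate copy $y$ of the gauges. The errors made in this way do not accumulate.

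▶ **Lemma 2.** *If $\|x-y\|\le r$ and $\|b-y\|\le r$, then $\|\varphi_o(x)-(y+\varphi_o(b)-b)\|\le r$ for every outcome $o$.*

**Proof.** Consider one coordinate, with update $\varphi$. As $\varphi$ is nondecreasing and 1-Lipschitz, $\varphi(x)-\varphi(b)=\theta(x-b)$ for some $\theta\in[0,1]$. Hence
$$\varphi(x)-(y+\varphi(b)-b)=\theta(x-y)+(1-\theta)(b-y),$$
which lies in $[-r,r]$. ◀

The second lemma rounds a point to a grid so that the low moments of the error do not depend on the point. For $x\in\mathbb R^d$, define a random point $A_x\in\gamma\mathbb Z^d$ as follows. Independently in each coordinate, add $2k$ independent uniform variables from $[-\gamma/2,\gamma/2]$, and round to the nearest multiple of $\gamma$, with ties rounded up. Note that $\|A_x-x\|\le(k+\frac12)\gamma\le\rho$. Let $D$ be distributed as $A_0$. The following property of dithering is classical [11], and we include a short proof.

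▶ **Lemma 3.** *For all $p\in\mathcal P$ and $x,\Delta\in\mathbb R^d$, we have $\mathbb E\,p(A_x+\Delta)=\mathbb E\,p(x+\Delta+D)$.*

**Proof.** Since $\mathcal P$ is closed under translation, we may take $\Delta=0$. By linearity and the independence of the coordinates, it suffices to treat $d=1$. By scaling, we may take $\gamma=1$.

Let $h(x)=p(\lfloor x+\frac12\rfloor)$. The function $F(x)=\mathbb E\,p(A_x)$ is obtained from $h$ by averaging $2k$ times over a centered unit interval. Differentiating such an average gives a central difference. Thus $F^{(2k-1)}$ is locally Lipschitz, and almost everywhere
$$F^{(2k)}(x)=\sum_{i=0}^{2k}(-1)^i\binom{2k}{i}\,p\big(\lfloor x+\tfrac12\rfloor+k-i\big).$$
The right-hand side is a finite difference of order $2k$ of a polynomial of degree at most $2k$, so it is constant. It follows that $F$ is a polynomial.

When $x$ is an integer, $A_x$ is distributed as $x+D$. The polynomials $F(x)$ and $\mathbb E\,p(x+D)$ therefore agree on $\mathbb Z$, and hence everywhere. ◀

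### The linear program

The program has a variable $z_j\ge0$ for each *column* $j$. A column has a location $v_j$, a point $a_j$ and a cost $c_j$, and is of one of two types.

- A *play column* is a triple $j=(m,b,a)$, where $m\in M$, the point $b\in\rho\mathbb Z^d$ is within distance $2\rho$ of $B_m$, and $a\in\gamma\mathbb Z^d$ satisfies $\|a-b\|\le2\rho$. We put $v_j=v_m$, $a_j=a$ and $c_j=c_m$. The outcomes of $j$ are those of $m$, and for each of them we put $\Delta_{j,o}=\varphi_o(b)-b$.
- A *quit column* is a pair $j=(v,a)$, where $v\ne g$, $a\in\gamma\mathbb Z^d$ and $\|a\|\le3$. We put $v_j=v$, $a_j=a$ and $c_j=P$.

For each location $v\ne g$, we define two finitely supported measures, which describe the departures from $v$ and the arrivals at $v$:
$$\mathrm{dep}_v=\sum_{j:\,v_j=v}z_j\,\delta_{a_j},\qquad
\mathrm{arr}_v=\mathbf 1_{v=s}\,\mathrm{Law}(x_0+D)+\sum_{j\text{ play}}\ \sum_{o\text{ of }j:\,v_o=v}z_j\,p_o\,\delta_{a_j+\Delta_{j,o}}.$$
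The atoms of $\mathrm{dep}_v$ have norm at most 3. Those of $\mathrm{arr}_v$ have norm at most $2+4\rho$, because $\|a-b\|\le2\rho$ and $\|\varphi_o(b)\|\le2+2\rho$. The program is
$$
\begin{array}{lll}
\text{minimize}&\displaystyle\sum_jc_jz_j&\\[2mm]
\text{subject to}&\displaystyle\int p\;d\,\mathrm{dep}_v=\int p\;d\,\mathrm{arr}_v&\quad v\ne g,\ \ p\text{ a monomial of }\mathcal P\\[2mm]
&\displaystyle\sum_{j\text{ play}}z_j\le L,\qquad z\ge0.&
\end{array}
$$
Summing the constraints for $p=1$ over all $v\neq g$ shows that the quit columns have total weight at most 1. Every feasible solution therefore satisfies
$$\sum_jz_j\le L+1.\tag{1}$$

We first check that the program is a relaxation.

▶ **Lemma 4.** *Every strict strategy of length at most $L$ yields a feasible solution of the same cost.*

**Proof.** Run the strategy, and let an observer maintain a vector $y$, initially $x_0$. When a move $m$ is played, the observer takes a point $b\in\rho\mathbb Z^d$ nearest to $y$. After the outcome $o$, the observer replaces $y$ by $y+\varphi_o(b)-b$. By Lemma 2, the true gauges $x$ always satisfy $\|x-y\|\le\rho$.

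At each decision, the observer also draws $a=A_y$, using fresh randomness that has no influence on the run. The observer records $(m,b,a)$ if $m$ is played, and $(v,a)$ if the player gives up at $v$. In the first case $x\in B_m$, $\|b-x\|\le2\rho$ and $\|a-b\|\le2\rho$, so the record is a play column. In the second case, $x$ is $x_0$ or the image of a point of a guard. Thus $\|x\|\le2$ and $\|a\|\le2+2\rho\le3$, so the record is a quit column.

Let $z_j$ be the expected number of times that $j$ is recorded. The objective is then the cost of the strategy, and the play columns have total weight at most $L$.

Fix $v\ne g$ and $p\in\mathcal P$, and let $\bar p(y)=\mathbb E\,p(y+D)$. We condition on the run and apply Lemma 3 to each draw. With $\Delta=0$, it gives
$$\int p\;d\,\mathrm{dep}_v=\mathbb E\sum_{\text{visits to }v}\bar p(y).$$
Next consider a move with outcome $o$ that leads to $v$. It contributes $p(A_y+\varphi_o(b)-b)$ to the integral against $\mathrm{arr}_v$. By Lemma 3, the conditional mean of this quantity is $\bar p$ evaluated at the new value of $y$. If $v=s$, the initial visit contributes $\bar p(x_0)$. Hence $\int p\;d\,\mathrm{arr}_v$ equals the same expected sum. All the sums converge absolutely, since the terms are bounded and the length is finite. ◀

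### From moments to a strategy

A feasible solution is not a flow, since the arrivals at a location may lie at entirely different points than the departures. We show that the two almost coincide after blurring.

▶ **Lemma 5.** *Every feasible solution $z$ yields an $\epsilon$-lenient strategy of length at most $L$ and cost at most $\sum_jc_jz_j+\eta$.*

**Proof.** We define the blur and the strategy, and then verify each claim.

**The blur.** Let $Q=2(k+1)\rho^{-1}H_1\cdots H_d$ and $\Gamma=Q^{-1}\mathbb Z^d$. This lattice contains $x_0$, the grid $\gamma\mathbb Z^d$ and every $\Delta_{j,o}$. The polynomial
$$K(u)=\prod_{i=1}^d\left(1-\frac{u_i^2}{36}\right)^k$$
belongs to $\mathcal P$ and is nonnegative when $\|u\|\le6$. With sums ranging over $u\in\Gamma$, put
$$Z=\sum_{\|u\|\le\rho}K(u),\qquad\xi=\frac1Z\sum_{\rho<\|u\|\le6}K(u).$$
Let $\kappa$ be the probability distribution on $\Gamma$ given by $\kappa(u)=K(u)/Z$ if $\|u\|\le\rho$, and $\kappa(u)=0$ otherwise.

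We claim that $\xi$ is tiny. Let $\tau$ be the same ratio in dimension one. Its numerator has at most $12Q+1$ terms, each at most $(1-\rho^2/36)^k$. Its denominator includes the $\rho Q+1$ terms with $|u|\le\rho/2$, each at least $(1-\rho^2/144)^k$. Using $(1-t)/(1-t/4)\le1-3t/4$ for $t=\rho^2/36$, and then the choice of $k$, we get
$$\tau\le\frac{12}{\rho}\,e^{-k\rho^2/48}\le\frac{\eta}{2d(L+1)(P+1)}.$$
Since $K$ is a product and $d\tau\le1$,
$$\xi=(1+\tau)^d-1\le2d\tau\le\frac{\eta}{(L+1)(P+1)}.\tag{2}$$

**The strategy.** For $y\in\Gamma$ and $v\ne g$, define
$$F_j(y)=z_j\,\kappa(y-a_j),\qquad\mathrm{Out}_v(y)=\sum_{j:\,v_j=v}F_j(y),\qquad\mathrm{In}_v(y)=\int\kappa(y-a)\;d\,\mathrm{arr}_v(a).$$
The player keeps a vector $y\in\Gamma$ in memory. Its initial value is $y_0=x_0+D+G$, where $G$ is drawn from $\kappa$ independently of $D$. At location $v$, the player selects each column $j$ with $v_j=v$ with probability
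$$\frac{F_j(y)}{\max\{\mathrm{In}_v(y),\mathrm{Out}_v(y)\}},$$
where $0/0=0$. If $j=(m,b,a)$, the player plays $m$ and, on outcome $o$, adds $\Delta_{j,o}$ to $y$. If $j$ is a quit column, the player gives up. With the remaining probability no column is selected. The player then also gives up, and we call this an *accident*.

**Leniency.** Initially $\|x-y\|\le2\rho$. A column $(m,b,a)$ is only selected when $\|y-a\|\le\rho$, and then $\|y-b\|\le3\rho$. By Lemma 2, $\|x-y\|\le3\rho$ throughout the run. When $m$ is played, the distance from $x$ to $B_m$ is thus at most $3\rho+3\rho+2\rho\le\epsilon$.

**Length.** The definition of $\mathrm{arr}_v$ gives
$$\mathrm{In}_v(y)=\mathbf 1_{v=s}\Pr[y_0=y]+\sum_{j\text{ play}}\ \sum_{o\text{ of }j:\,v_o=v}p_o\,F_j(y-\Delta_{j,o}).\tag{3}$$
Let $N_t(v,y)$ be the expected number of decisions, among the first $t$, that are made at location $v$ with memory $y$. We show by induction that $N_t(v,y)\le\mathrm{In}_v(y)$. This is clear for $t=0$. If it holds for $t$, then during the first $t$ decisions, column $j$ is selected with memory $y$ at most $F_j(y)$ times in expectation. Each of the first $t+1$ decisions is either the initial one or follows one of these selections. Hence (3) gives the bound for $t+1$.

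Letting $t$ grow and summing over $y$, we find that column $j$ is selected at most $\sum_yF_j(y)=z_j$ times in expectation. The length is therefore at most $L$, and the expected payment apart from accidents is at most $\sum_jc_jz_j$.

**Accidents.** By the bound on $N_t$, the probability of an accident is at most
$$\sum_{v\ne g}\ \sum_{y\in\Gamma}\big(\mathrm{In}_v(y)-\mathrm{Out}_v(y)\big)^+.\tag{4}$$
If $\mathrm{In}_v(y)>0$, then $\|y\|\le2+5\rho\le3$. Such a point $y$ is within distance 6 of every atom $a$ of $\mathrm{arr}_v$ and $\mathrm{dep}_v$, so $K(y-a)\ge0$ at all these atoms. Moreover, the function $a\mapsto K(y-a)$ belongs to $\mathcal P$, so the moment constraints apply to it. This gives
$$
\begin{aligned}
Z\cdot\mathrm{In}_v(y)&\le\int K(y-a)\;d\,\mathrm{arr}_v(a)=\int K(y-a)\;d\,\mathrm{dep}_v(a)\\
&=Z\cdot\mathrm{Out}_v(y)+\sum_{j:\ v_j=v,\ \rho<\|y-a_j\|\le6}z_j\,K(y-a_j).
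\end{aligned}
$$
Summing over $v$ and these points $y$ bounds (4) by $\xi\sum_jz_j$. By (1) and (2), accidents add at most $P\xi(L+1)\le\eta$ to the cost. ◀

**Proof of Theorem 1.** The program is feasible, by Lemma 4 applied to the strategy that gives up at once. Let $z$ be an optimal solution and $c^*$ its value. Lemma 4 gives $c^*\le\mathrm{OPT}_L$, and Lemma 5 gives the strategy.

There are $(|M|+|V|)(k/\rho)^{\mathcal O(d)}$ variables and constraints, and $k/\rho=(\ell/\epsilon)^{\mathcal O(1)}$. Each coordinate of $D$ takes at most $2k+1$ values. Their probabilities are rational and can be computed from the Irwin–Hall formula, by which a sum of $2k$ uniform variables on $[0,1]$ is at most $t$ with probability
$$\frac1{(2k)!}\sum_{i=0}^{2k}(-1)^i\binom{2k}{i}\big((t-i)^+\big)^{2k}.$$
All coefficients thus have $\mathrm{poly}(n,k)$ bits, and the program can be built and solved exactly within the stated time.

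To make a decision, the player evaluates $K$ once for each atom of $\mathrm{arr}_v$ and $\mathrm{dep}_v$, since the factor $Z$ cancels. The memory satisfies $\|y\|\le3$, so it has polynomially many bits. Finally, the coordinates of $G$ are independent, and each can be sampled by binary search, because the sum of a polynomial over an interval of integers is computable in polynomial time. ◀

When costs are times, the bound on the length comes for free.

▶ **Corollary 6.** *Fix $d$, and suppose that every move costs at least 1. In time $\mathrm{poly}(n,1/\epsilon,\log(1/\eta))$, one can compute an $\epsilon$-lenient strategy whose cost exceeds that of any strict strategy by at most $\eta$.*

**Proof.** A strategy of length greater than $P$ costs more than giving up at once. It therefore suffices to apply Theorem 1 with $L=\lceil P\rceil+1$. ◀

### Beating the record

We now specialize to resources that behave like a health bar. An instance of RECORD has locations, including a start and a finish, $d$ resources with capacities $H_1,\dots,H_d$, and an integer time limit $T\ge1$. Moves have no guards. Each outcome has a probability, a destination, a duration in $\{1,\dots,T\}$, and an integer vector of changes $\Delta$ with $|\Delta_i|\le H_i$. The resources start full, and the outcome replaces $x_i$ by $\min(H_i,x_i+\Delta_i)$.

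A run *succeeds* if it reaches the finish within time $T$ and no resource is ever negative. The *value* of the instance is the largest probability of success.

▶ **Corollary 7.** *Fix $d$, and consider a RECORD instance of value $w$. In time $\mathrm{poly}(n,1/\epsilon,\log(1/\eta))$, one can compute a strategy that succeeds with probability at least $w-\eta$ when the capacities are $\lfloor(1+\epsilon)H_i\rfloor$ and the time limit is $\lfloor(1+\epsilon)T\rfloor$.*

**Proof.** Build a stage with one gauge per resource, and a clock gauge of capacity $H_{d+1}=T$. The clock starts at $T$ and decreases by the duration of each outcome. Give the finish a single move, which leads to a new goal. Every move has cost 0 and guard $\prod_i[0,H_i]$, and $P=1$. A strict strategy plays at most $L=T+1$ moves, so $\mathrm{OPT}_L=1-w$.

The strategy of Theorem 1 has finite length and cost at most $1-w+\eta$. It therefore reaches the goal with probability at least $w-\eta$. Whenever it plays a move, including the last one, all the integers $x_i+\lfloor\epsilon H_i\rfloor$ are nonnegative. These integers evolve exactly like the resources and the remaining time of the enlarged instance. ◀

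The value can only increase with the capacities, so it cannot jump often. Consequently, most scalings of an instance need no bonus.

▶ **Corollary 8.** *Fix $d$. Take a RECORD instance, $\beta\in(0,1)$ and an integer $q\ge3/\beta^2$. For $j\in\{1,\dots,q\}$, let $I_j$ be obtained by multiplying the capacities and the time limit by $1+j/q$ and rounding down. Given $j$, one can compute in time $\mathrm{poly}(n,\log q,1/\beta)$ a strategy for $I_j$. For all but at most $\beta q$ indices $j$, its success probability in $I_j$ is within $\beta$ of the value of $I_j$.*

**Proof.** Let $w_j$ be the value of $I_j$, and let $h=\lfloor\beta^2q/3\rfloor\ge1$. For $j\le h$, return any strategy. For $j>h$, apply Corollary 7 to $I_{j-h}$ with $\epsilon=h/(2q)\ge\beta^2/12$ and $\eta=\beta/2$. Since $(1+\epsilon)(1+(j-h)/q)\le1+j/q$, the resulting strategy succeeds in $I_j$ with probability at least $w_{j-h}-\beta/2$.

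The differences $w_j-w_{j-h}$ are nonnegative and sum to at most $h$, so at most $2h/\beta$ of them exceed $\beta/2$. The number of exceptional indices is thus at most $h+2h/\beta\le\beta q$. ◀

## 4 Exact capacities and risk-free strategies

We now show that each concession in Theorem 1 is needed. First, the number of gauges must be bounded. If all capacities are 1 and $\epsilon<1$, leniency has no effect. Guards and constant updates then express propositional STRIPS planning, which is PSPACE-complete [6].

The need for leniency follows from known results by a standard encoding.

▶ **Proposition 9.** *For RECORD with two resources, it is PSPACE-hard to distinguish value 1 from value 0, and EXPTIME-hard to decide whether the value is 1.*

**Proof.** We represent a counter $c\in[0,H]$ by the resources $(c,H-c)$, both of capacity $H$. Adding $t$ to the counter is the change $(t,-t)$. This makes a resource negative exactly when $c+t\notin[0,H]$, and otherwise the caps have no effect. A first move sets the initial value. A last move with change $(-c^\circ,c^\circ-H)$ tests that $c=c^\circ$. All durations are 1.

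Reachability of a given configuration in an automaton with one counter in $[0,H]$ and binary additive updates is PSPACE-complete [10]. If the automaton has $N$ states, the limit $T=N(H+1)+2$ accommodates a shortest run. This proves the first claim.

In a countdown game, the counter starts at $H$. The first player repeatedly picks a positive amount to subtract, among those that label the transitions from the current state, and the opponent picks a transition with that label. The first player wins on reaching exactly 0. Deciding the winner is EXPTIME-complete [15]. Replace the opponent by a uniform random choice, and put $T=H+2$. The game is finite, so the value is 1 if and only if the first player wins. ◀

It is less obvious that the error $\eta$ and the bound $L$ are needed. A player performing at a live event may want a strategy that never fails, however unlucky the run. This amounts to an energy game, in which an adversary chooses the outcomes. Deciding whether some finite initial supply suffices in such a game is coNP-complete when the number of resources is part of the input [7]. We need hardness with only two resources, which we obtain by encoding a truth assignment in the ratio between them.

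▶ **Theorem 10.** *Given a 3-CNF formula $\Phi$ with $r$ variables, one can construct in polynomial time stages $S_2$ and $S_3$, with two and three gauges respectively, such that the following holds.*

1. *If $\Phi$ is unsatisfiable, $S_2$ has a strict strategy of length at most $2r+4$ that never gives up. If $\Phi$ is satisfiable, then for every $\epsilon>0$, every $\epsilon$-lenient strategy for $S_2$ gives up with positive probability.*
2. *If $\Phi$ is unsatisfiable, $S_3$ has a strict strategy that reaches the goal with probability 1. If $\Phi$ is satisfiable, every $\frac12$-lenient strategy for $S_3$ gives up with probability at least $3/4$.*

**Proof.** Let $X_1,\dots,X_r$ be the variables, and put $R=2^{r+2}$ and $H=R^2+4R$. Both stages have two gauges that start at $H$, receive additive changes capped at $H$, and are required by every guard to lie in $[0,H]$. All costs are 0 and $P=1$.

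A *round* leads from $s$ to a location $e$ by the following moves. The outcomes of each move are equally likely.

- At $s$ there is one move per clause, with one outcome per literal. The literal $X_i$ leads to $U_i^-$ and the literal $\neg X_i$ leads to $U_i^+$. The change is $(1,1)$.
- For $1\le i<r$, there are two moves at $U_{i+1}^+$, which lead to $U_i^+$ and $U_i^-$ respectively. The change is $-2^{r+1-i}(1,1)$.
- For $1\le i<r$, there is one move at $U_{i+1}^-$, with outcomes leading to $U_i^+$ and $U_i^-$. The change is $2^{r+1-i}(1,1)$.
- At $U_1^\pm$ there is one move, which leads to $e$ with change $\pm2^{r+1}(1,-1)$.

In one round, the absolute changes of each gauge sum to at most $R$.

For $\lambda\in[0,1]$, give a change $(w_1,w_2)$ the *score* $\lambda w_1+(1-\lambda)w_2$, ignoring the caps. Define
$$u_1=2^{r+1}(2\lambda-1),\qquad u_{i+1}=|u_i|-2^{r+1-i}.$$
By induction on $i$, the best total score that the player can guarantee from $U_i^\pm$ to $e$, against the worst outcomes, is $\pm u_i$. The best guarantee for a whole round is therefore
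$$f(\lambda)=1+\max_{\text{clauses }C}\ \min_{\text{literals }Y\in C}\mathrm{val}(Y),\qquad\text{where }\ \mathrm{val}(X_i)=-u_i,\quad\mathrm{val}(\neg X_i)=u_i.$$

**Unsatisfiable formulas.** For any $\lambda$, set $X_i$ to true exactly when $u_i>0$. Some clause is false, and all its literals have nonnegative value. Thus $f(\lambda)\ge1$ for every $\lambda$.

We show that the player can survive any number of rounds, using Blackwell's approachability argument [3]. The player keeps a *debt* $z\in\mathbb N^2$, initially 0. Each round is played optimally for $\lambda=z_1/(z_1+z_2)$, or arbitrarily if $z=0$. The total change $w$ of the round then satisfies $z\cdot w\ge z_1+z_2\ge\|z\|_2$. The new debt is $z'=(z-w)^+$, and
$$\|z'\|_2^2\le\|z-w\|_2^2\le\|z\|_2^2-2\|z\|_2+2R^2.$$
The Euclidean norm of the debt thus cannot increase when it is at least $R^2$. It increases by at most $2R$ in any round, so it never exceeds $R^2+2R$.

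We claim that $x_i\ge H-R-z_i$ at the start of every round. This holds initially. During a round, the uncapped trajectory that starts from $H-R-z_i$ never exceeds $H$, so the true gauge stays at or above it. This trajectory ends at $H-R-z_i+w_i\ge H-R-z_i'$, which proves the claim. It also stays at or above $H-2R-z_i\ge0$, so all the guards are met.

**Satisfiable formulas.** Take a satisfying assignment. Put $|u_r|=2$, and then $|u_i|=u_{i+1}+2^{r+1-i}$ for $i=r-1,\dots,1$, making each $u_i$ positive exactly when $X_i$ is true. By downward induction, $2\le|u_i|\le2^{r+2-i}-2$. In particular, these numbers arise from some $\lambda\in[0,1]$. Every clause has a literal of value at most $-2$, so $f(\lambda)\le-1$.

For each move of a round, fix a worst outcome with respect to this $\lambda$, and call it *bad*. A round with only bad outcomes decreases $\pi=\lambda x_1+(1-\lambda)x_2$ by at least 1, whichever moves are played. The caps can only decrease it further. We always have $\pi\le H$, and an $\epsilon$-lenient strategy can only play a move when $\pi\ge-\epsilon H$.

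**The stage $S_2$.** At $e$ there is one move, which leads to $s$ or to the goal with probability $1/2$ each, and changes nothing. If $\Phi$ is unsatisfiable, the strategy above never gives up. It plays two rounds on average, with at most $r+2$ moves each, counting the move at $e$.

If $\Phi$ is satisfiable, then with positive probability the outcomes are bad and the move at $e$ returns to $s$, until either the player gives up or more than $(1+\epsilon)H$ rounds are completed. In the latter case $\pi<-\epsilon H$, and the player must give up.

**The stage $S_3$.** Add a third gauge of capacity $H_3=12rH$, which starts at 0 and is required by every guard to lie in $[0,H_3]$. The move at $e$ now always leads to $s$. With probability $1/2$ it adds 1 to the third gauge, capped at $H_3$, and otherwise it resets that gauge to 0. A new move leads from $s$ to the goal, and its guard also requires $x_3=H_3$. If $\Phi$ is unsatisfiable, the player can keep playing rounds until the third gauge is full, which happens with probability 1.

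Suppose that $\Phi$ is satisfiable, and consider a $\frac12$-lenient strategy. After $2H$ consecutive rounds with only bad outcomes, we have $\pi\le-H$, and no move can be played. A round contains at most $r$ random moves, each bad with probability at least $1/3$. Whatever the history, a block of $2H$ rounds is therefore the last one with probability at least $3^{-2rH}$. Hence the run ends with probability 1, and the expected number of rounds started is at most $2H\cdot3^{2rH}$.

Reaching the goal requires $H_3/2$ consecutive increments of the third gauge. Given that a round is started, the probability that such a streak begins with this round is at most $2^{-H_3/2}$. The goal is thus reached with probability at most
$$2H\cdot3^{2rH}\cdot2^{-6rH}=2H\,(9/64)^{rH}\le1/4.$$
The player therefore gives up with probability at least $3/4$. ◀

Suppose that Theorem 1 held in polynomial time with $\eta=0$. On $S_2$ with $L=2r+4$, we would have $c^*\le0$ exactly when $\Phi$ is unsatisfiable. The same would happen on $S_3$ if the theorem held in polynomial time with $L=\infty$ and $\epsilon=\eta=1/2$. Either strengthening would imply P = NP. By Proposition 9, allowing $\epsilon=0$ would even imply P = PSPACE.

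## 5 Conclusion

With a fixed number of resources and a little slack, a near-optimal speedrun can be planned in polynomial time, even through loops and random events and over exponentially many moves. The same slack does not help against an adversary. Nothing in Theorem 1 is specific to games, so it also applies to MDPs with a fixed number of batteries, stocks or budgets.

Several questions remain. We do not know whether the running time can be improved to $f(d,\epsilon)\,\mathrm{poly}(n)$, or whether the strategy can be made deterministic. Our updates act on each gauge separately, which excludes mechanics such as emptying a reserve tank into the health bar. Finally, we treated the generator as truly random. The manipulation of a known pseudorandom generator, also mentioned in [17], calls for a different model.

## References

1. Greg Aloupis, Erik D. Demaine, Alan Guo, and Giovanni Viglietta. Classic Nintendo games are (computationally) hard. *Theoretical Computer Science*, 586:135–160, 2015.
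2. Nikhil Balaji, Stefan Kiefer, Petr Novotný, Guillermo A. Pérez, and Mahsa Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.
3. David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.
4. František Blahoudek, Tomáš Brázdil, Petr Novotný, Melkior Ornik, Pranay Thangeda, and Ufuk Topcu. Qualitative controller synthesis for consumption Markov decision processes. In *CAV*, 2020.
5. Tomáš Brázdil, Václav Brožek, Kousha Etessami, and Antonín Kučera. Approximating the termination value of one-counter MDPs and stochastic games. *Information and Computation*, 222:121–138, 2013.
6. Tom Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69:165–204, 1994.
7. Krishnendu Chatterjee, Laurent Doyen, Thomas A. Henzinger, and Jean-François Raskin. Generalized mean-payoff and energy games. In *FSTTCS*, 2010.
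8. Daniela P. de Farias and Benjamin Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003.
9. Dani Dorfman, Haim Kaplan, Robert E. Tarjan, Mikkel Thorup, and Uri Zwick. Faster all-pairs optimal electric car routing. In *ICALP*, 2025.
10. John Fearnley and Marcin Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015.
11. Robert M. Gray and Thomas G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812, 1993.
12. Christoph Haase and Stefan Kiefer. The odds of staying on budget. In *ICALP*, 2015.
13. Nir Halman, Diego Klabjan, Chung-Lun Li, James Orlin, and David Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28(4):1725–1796, 2014.
14. Kurt Helmes, Stefan Röhl, and Richard H. Stockbridge. Computing moments of the exit time distribution for Markov processes by linear programming. *Operations Research*, 49(4):516–530, 2001.
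15. Marcin Jurdziński, François Laroussinie, and Jeremy Sproston. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science*, 4(3), 2008.
16. Nicolai V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117:1–16, 2000.
17. Manuel Lafond. The complexity of speedrunning video games. In *FUN*, LIPIcs 100, pages 27:1–27:19, 2018.
18. Edmund Landau. Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rendiconti del Circolo Matematico di Palermo*, 25:337–345, 1908.
19. Jean B. Lasserre, Didier Henrion, Christophe Prieur, and Emmanuel Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM Journal on Control and Optimization*, 47(4):1643–1666, 2008.
20. Jeremy McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.
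21. Jeremy McMahan and Xiaojin Zhu. Anytime-constrained reinforcement learning. In *AISTATS*, 2024.
22. Sören Merting, Christian Schwan, and Martin Strehler. Routing of electric vehicles: Constrained shortest path problems with resource recovering nodes. In *ATMOS*, 2015.
23. Giovanni Viglietta. Gaming is a hard job, but someone has to do it! *Theory of Computing Systems*, 54(4):595–621, 2014.
24. Yihong Wu and Pengkun Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.
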